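# Near-Best Discrete Polynomial and Trigonometric Approximation in Symmetric Norms in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized algorithm is given for approximating $m$ data, to within a factor $1+\varepsilon$ of the least possible error, from two classes of subspaces. The first consists of the algebraic polynomials of any degree on any real nodes. The second contains the trigonometric polynomials with an arbitrary spectrum, on a periodic grid of bounded dimension or on the Boolean cube. In exact arithmetic the expected cost is $\tilde O(m/\varepsilon)$ for every $l_p$ norm, $1\le p\le\infty$. For an arbitrary symmetric norm it is $\tilde O(m/\varepsilon^4)$, together with $\tilde O(\varepsilon^{-4})$ evaluations of the two duality maps. Here $\tilde O$ hides powers of $\log(m/\varepsilon)$ and, for algebraic polynomials, of the logarithm of the spread of the nodes. A dual vector certifying the accuracy is also returned.

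## 1. Introduction

Let $V$ be the range of a real or complex $m\times n$ matrix $A$, and let $b\notin V$. Solving $Ax=b$ as well as possible in a given norm is the problem

$$\text{Minimize }\|r\|\text{ subject to }r\in b+V.\tag{P}$$

Owens and Sreedharan [17] treat (P), for a smooth, strictly convex norm, by alternating unweighted least squares solutions with the duality maps of the norm and of its dual. They prove convergence without a rate, and they observe slow progress in $l_p$ when $p$ is large or close to 1.

Such methods are attractive because least squares problems are cheap. We ask whether all of (P) can be solved for about the price of *one* least squares problem. We show that it can, at any fixed relative accuracy and up to logarithmic factors, for the following subspaces.

**(A)** $V$ consists of the real polynomials of degree less than $n$, restricted to $m$ distinct real nodes. The *spread* $R$ is the ratio of the largest to the smallest distance between nodes.

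**(T)** $V$ is a translation invariant space of functions from a group $G$ to $\mathbb R^d$ or $\mathbb C^d$, and $m=d|G|$. The group is a product of at most $h$ cyclic groups, or any power of $\mathbb Z_2$. The numbers $d$ and $h$ are fixed. The space is specified by the $d\times d$ Fourier multipliers of its orthogonal projection.

For $d=1$, class (T) comprises the trigonometric or Walsh polynomials with an arbitrary prescribed spectrum.

A norm is *symmetric* if it depends only on the moduli of the entries and not on their order. We write $\|\cdot\|'$ for the dual norm. We count exact operations on real numbers, including elementary functions, rounding and random choices. The symbol $\tilde O$ hides powers of $\log(m/\varepsilon)$, and in case (A) of $\log R$.

**1.1. THEOREM.** *Let $V$ be of class* (A) *or* (T), *let the norm be symmetric, and let $0<\varepsilon<1$. A randomized algorithm finds $r\in b+V$ and $0\ne u\in V^\perp$ with*

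$$\|r\|\le(1+\varepsilon)\,\langle b,u\rangle/\|u\|'.\tag{1.1.1}$$

*In particular, $\|r\|$ is within a factor $1+\varepsilon$ of the minimum in* (P). *The expected cost is*

(i) *$\tilde O(m/\varepsilon)$ operations for the $l_p$ norm, uniformly in $1\le p\le\infty$;*

(ii) *$\tilde O(m/\varepsilon^4)$ operations and $\tilde O(\varepsilon^{-4})$ evaluations of the duality maps for any symmetric norm.*

No assumption is made on conditioning, Lebesgue constants, sparsity or restricted isometry.

For comparison, fix $\varepsilon$ and let $p=1$ or $\infty$. Accelerated gradient methods [16] with a fixed projection cost $\tilde O(m^{3/2})$. Reweighting methods use $\tilde O(m^{1/3})$ weighted least squares solutions [7]; see [1] for other $p$. This gives $\tilde O(m^{4/3})$ in case (A). In case (T), however, the Fourier transform does not diagonalize the weighted problems.

Karmarkar, O'Carroll and Sidford [14] lower the number of matrix-vector products needed for matrix games, but leave running times open. For (A), Meyer et al. [15] obtain $\tilde O(m+n^{\omega+1/2})$, with $\omega$ the matrix multiplication exponent, which is nearly linear only for small degrees. For general symmetric norms and general matrices, Song et al. [19] obtain an approximation factor of order $\sqrt n$ or larger, and ask for $1+\varepsilon$. We know of no earlier nearly linear bound covering all degrees or all spectra, even in the uniform norm.

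Our method takes about $m/\varepsilon$ steps of polylogarithmic amortized cost. It is a variant of Spingarn's form [20] of Douglas–Rachford splitting. The least squares residuals are not computed. Only the large entries of their sums over dyadic intervals of time are estimated. Every such interval then contributes its own correction to the iterate, and these corrections absorb the errors of estimation.

Several ingredients are borrowed.

- Large entries are tracked over dyadic time scales in [3], and dyadic decompositions also appear in [14].
- Mirror descent steps of small amortized cost, for explicitly stored matrices, appear in [4, 21].
- Power potentials [11], sums of online strategies [5], and dyadic restarts [6] come from online learning.
- Section 5 adapts sparse Fourier transforms [8, 12] and the multipole method [10]. Sparse Fourier approximation is used inside a gradient method, at polynomial cost, in [9].

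Section 2 contains the duality arguments, and Section 3 the algorithm. In Section 4 we analyze it for any subspace admitting a certain sparse least squares estimate. That estimate is constructed for (A) and (T) in Section 5. Section 6 gives examples and limitations.

## 2. Preliminaries and Duality Theory

Put $\langle x,y\rangle=\operatorname{Re}\sum x_i\bar y_i$. Let $P$ be the orthogonal projection onto $V$, and let $E=I-P$. Sparse vectors are stored as lists of their nonzero entries.

**2.1. DEFINITION.** The subspace $V$ is *fast* if $P$ can be applied in $\tilde O(m)$ operations and the following estimate is available. Given $y_1,y_2$ with $\nu$ nonzero entries in all, an integer $k\ge1$, and $\rho,\beta\in(0,1)$, one can compute in $\tilde O(\nu+k)$ operations a list $\tilde f$ such that, with probability at least $1-\beta$,

$$\|\tilde f-f\|_\infty\le\|f\|_2/\sqrt k+\rho,\qquad f=Ey_1+Py_2.\tag{2.1.1}$$

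A sequence of such estimates may share $\tilde O(m)$ operations of preparation. The hidden logarithms may include those of $k$, $1/\rho$, $1/\beta$ and $2+\|y_1\|_2+\|y_2\|_2$.

As in [17], a duality map returns, for real $y\neq 0$, a vector $y'$ or $y^*$ with

$$\|y'\|=1,\quad\langle y',y\rangle=\|y\|',\qquad\|y^*\|'=1,\quad\langle y^*,y\rangle=\|y\|.$$

If these vectors are not unique, any choice will do.

Let $1_k$ consist of $k$ ones followed by zeros. Averaging over permutations gives $\|1_k\|\,\|1_k\|'=k$. We normalize the norm so that $\|1_m\|=\|1_m\|'=\sqrt m$. Then

$$\|x\|,\ \|x\|'\le\sqrt m\,\|x\|_\infty.$$

For $u\in V^\perp$ and $r\in b+V$ we have $\langle b,u\rangle=\langle r,u\rangle\le\|r\|\|u\|'$. Thus $\langle b,u\rangle/\|u\|'$ is a lower bound for (P).

**2.2. LEMMA.** *Let $0<\delta\le1/20$. Suppose that, whenever $\|b\|_2\le\sqrt m$, we can find $r\in b+V$ and $u\in V^\perp$ with*

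$$(1-\delta)(\|r\|+\|u\|')\le1+2\delta+\langle b,u\rangle.\tag{2.2.1}$$

*Then $O(\log\log m+\log(1/\delta))$ applications yield* (1.1.1), *for any $b\notin V$, with $\varepsilon=20\delta$.*

*Proof.* Replace $b$ by $Eb$ and scale so that $\|b\|_2=1$. The pair $r=u=b$ gives an upper bound $\lambda_+\le\sqrt m$ and a lower bound $\lambda_-\ge1/\sqrt m$.

Inequality (2.2.1) implies that either $\|r\|\le(1+2\delta)/(1-\delta)$ or $\langle b,u\rangle>(1-\delta)\|u\|'$. Apply it to $b/\sqrt{\lambda_+\lambda_-}$ and retain the best bounds found. Then $a=\log(\lambda_+/\lambda_-)$ is replaced by at most $a/2+4\delta$. After the stated number of repetitions $a\le9\delta$, and $e^{9\delta}\le1+20\delta$. ∎

The rest of this section is needed only for Theorem 1.1(ii). Let $x^\downarrow$ be the decreasing rearrangement of the moduli of $x$. Let $D$ and $D'$ be the sets of nonnegative, nonincreasing vectors in the unit balls of $\|\cdot\|$ and $\|\cdot\|'$. Put $H=1+\lfloor\log_2m\rfloor$ and

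$$\theta_i^0=1/\|1_k\|,\qquad\gamma_i^0=1/\|1_k\|',$$

where $k$ is the largest power of 2 not exceeding $i$.

Every $\theta\in D$ satisfies $\theta\le\theta^0$ entrywise, and every $\gamma\in D'$ satisfies $\gamma\le\gamma^0$. Consequently

$$\|x\|\le\langle\gamma^0,x^\downarrow\rangle,\qquad\|x\|'\le\langle\theta^0,x^\downarrow\rangle.\tag{2.2.2}$$

Summing over the $H$ values of $k$ shows that $\theta^0/H\in D$, $\gamma^0/H\in D'$, and $\langle\theta^0,\gamma^0\rangle\le H$.

**2.3. LEMMA.** *Let $x_1,\dots,x_T\in D$ be revealed in turn. One can choose $\gamma_j\in D'$ before seeing $x_j$ so that*

$$\sum\langle\gamma_j,x_j\rangle\ge\Big\|\sum x_j\Big\|-3H\sqrt T,$$

*using $O(T^2)$ duals and $O(mT^2\log m)$ operations. The same holds with the two norms interchanged.*

*Proof.* Put $|\gamma|^2=\sum\gamma_i^2\theta_i^0/\gamma_i^0$. In this Euclidean norm $D'$ has radius at most $\sqrt H$, and so does $D$ in the dual Euclidean norm. We use two textbook methods [13].

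Let $\hat\gamma_j$ maximize $\langle\gamma,\sum_{i<j}x_i\rangle-\frac12\sqrt T|\gamma|^2$ on $D'$. Then $|\hat\gamma_{j+1}-\hat\gamma_j|\le\sqrt{H/T}$. By induction on the number of terms,

$$\sum\langle\hat\gamma_{j+1},x_j\rangle\ge\Big\|\sum x_j\Big\|-\tfrac12H\sqrt T.$$

The vector $\hat\gamma_j$ is a Euclidean projection onto $D'$. After $i$ Frank–Wolfe steps, the squared distance to such a projection is at most $16H/(i+2)$. Hence $16T$ steps give $\gamma_j\in D'$ with $|\gamma_j-\hat\gamma_j|\le\sqrt{H/T}$. The asserted inequality follows.

Each Frank–Wolfe step maximizes some $\langle\gamma,c\rangle$ on $D'$. Let $c^\circ$ be the ordinary Euclidean projection of $c$ onto the cone of nonnegative, nonincreasing vectors. It is found by pooling adjacent violators, and on each of its positive level sets it equals the mean of $c$. For $\gamma\in D'$,

$$\langle\gamma,c\rangle\le\langle\gamma,c^\circ\rangle\le\|c^\circ\|.$$

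Equality is attained by averaging $((c^\circ)^*)^\downarrow$ over the level sets of $c^\circ$ and putting zero where $c^\circ$ vanishes. ∎

## 3. Algorithm

Let $\phi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $\phi(0)=0$. Put

$$\phi^*(\gamma)=\sup_{\theta\ge0}(\theta\gamma-\phi(\theta)),\qquad F(t)=\sum\phi(|t_i|),\qquad F^*(v)=\sum\phi^*(|v_i|).$$

To *split* a scalar $z$ with tolerance $\rho$ is to find $t=\theta\operatorname{sgn}z$ and $v=\gamma\operatorname{sgn}z$ such that

$$\theta,\gamma\ge0,\qquad\phi(\theta)+\phi^*(\gamma)=\theta\gamma,\qquad|t+v-z|\le\rho.$$

Splitting each entry of a vector gives vectors $t,v$ with $F(t)+F^*(v)=\langle t,v\rangle\ge0$.

The algorithm runs for $N=2^{L-1}$ steps. A *block* is an interval of integers $(j2^a,(j+1)2^a]$ contained in $(0,N]$. There are $2N-1$ blocks, of $L$ different lengths. For a block $I$, let $I^+$ be the dyadic interval of length $2|I|$ containing it. Let $I^-$ be the interval of length $2|I|$ immediately preceding $I^+$. The *chain* of $I$ is $I,I^-,(I^-)^-,\dots$, continued as long as its terms are blocks.

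Step $s$ produces vectors $t_s,v_s$. We put $t_s=b$ and $v_s=0$ for $s\le0$, and define

$$g_s=E(t_s-b)+Pv_s.$$

Let $t_I,v_I,g_I$ denote means over $s\in I$, and set

$$f_I=g_I-g_{I^-}=E(t_I-t_{I^-})+P(v_I-v_{I^-}).$$

Since $g_s=0$ for $s\le0$, the mean $g_I$ is the sum of the $f_J$ over the chain of $I$. Write $[y]_k$ for $y$ with all but its $k$ largest entries, in modulus, replaced by zero.

Each block $K=(a,c]$ carries a vector $X_s^K$ and a scale $\sigma_s^K$, for $a\le s\le c$. Initially $X_a^K=0$ and $\sigma_a^K=\rho$. These determine, entry by entry,

$$w_s^K=(\sigma_s^K)^{2-L}\,|X_s^K|^{L-2}X_s^K.$$

*Step 0.* Given $0<\delta<1$, take the least positive integer $L$ with $N=2^{L-1}\ge200L^3m/\delta$. Put $\kappa=11000L^6$, $\rho=1/(25L^3N)$, and $s=1$.

*Step 1.* Let $z_s=-(4L^2)^{-1}\sum_{K\ni s}w^K_{s-1}$.

*Step 2.* Obtain $t_s,v_s$ by splitting $z_s$ with tolerance $\rho$. If $s>1$, entries of $z_s$ that have not changed keep their previous splitting.

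*Step 3.* For each block $I$ ending at $s$, compute and sort an estimate $\tilde f_I$ as in (2.1.1), with $k=\kappa|I|$, $\beta=1/(4N)$, and fresh random choices. Put

$$\tilde S_I=|I|\sum_{J\text{ in the chain of }I}[\tilde f_J]_{\kappa|I|}.$$

*Step 4.* For each block $K=(a,c]$ containing $s$, let $X_s^K$ be the sum of the $\tilde S_I$ over the maximal blocks $I\subset(a,s]$. If $\|X_s^K\|_L>\sigma_{s-1}^K$, put $\sigma_s^K=2\|X_s^K\|_L$. Otherwise put $\sigma_s^K=\sigma_{s-1}^K$.

*Step 5.* If $s<N$, increase $s$ by 1 and go to Step 1.

*Step 6.* Let $t,v$ be the means of $t_s,v_s$ over $(0,N]$. Compute $g=E(t-b)+Pv$ exactly, and return $r=t-g$ and $u=v-g$.

All vectors are updated in place, and the changes in $t_s,v_s$ are recorded. The individual $g_s$ are never formed.

## 4. Feasibility and Convergence

Throughout this section $V$ is fast. With probability at least $1/2$, every estimate in Step 3 satisfies (2.1.1). The first two lemmas assume this event.

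Let $\sigma_K$ be the final scale of $K$, and put

$$\zeta_I=\tilde S_I-\sum_{s\in I}g_s,\qquad\mathcal E=\sum_{s=1}^N\|g_s\|_2^2,\qquad Y=\sum_I\|\zeta_I\|_L^2,\qquad M=\sum_K\sigma_K^2.$$

Since $2^L>m$, we have $\|y\|_L\le2\|y\|_\infty$.

**4.1. LEMMA.** $37L^5Y\le L^2\mathcal E+4L$.

*Proof.* Let $k\le\kappa|J|$, and let $\alpha$ be the error bound (2.1.1) for $\tilde f_J$. An entry discarded in forming $[\tilde f_J]_k$ has modulus at most $\|f_J\|_2/\sqrt k+\alpha$. Hence

$$\|[\tilde f_J]_k-f_J\|_\infty\le3\|f_J\|_2/\sqrt k+2\rho.$$

A chain has at most $L$ terms, so

$$\|\zeta_I\|_\infty^2\le\frac{18L}{\kappa}\,|I|\sum_{J\text{ in the chain of }I}\|f_J\|_2^2+8L^2|I|^2\rho^2.$$

The map $I\mapsto I^-$ is at most two-to-one. Thus $J$ lies in the chains of at most $|J|/|I|$ blocks of a given length $|I|$. Also, by convexity, the blocks $J$ of any one length satisfy

$$\sum_J|J|\,\|f_J\|_2^2\le2\sum_J|J|\big(\|g_J\|_2^2+\|g_{J^-}\|_2^2\big)\le4\mathcal E.$$

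Sum over the lengths of $I$ and $J$, and use $\sum|I|^2\le2N^2$. This gives

$$Y\le288L^3\mathcal E/\kappa+64L^2N^2\rho^2.$$

The lemma follows from the choice of $\kappa$ and $\rho$. ∎

The next lemma is the main step. The corrections $w^K$ earn a term proportional to $M$. The effect of the errors $\zeta_I$ on all the corrections together is in turn controlled by $M$.

**4.2. LEMMA.** *With $S=\sum_{s=1}^Ng_s$,*

$$\sum_{s=1}^N\langle z_s,g_s\rangle\le\frac{\mathcal E}2-\frac{M+\|S\|_\infty^2}{192L^3}+\frac12.\tag{4.2.1}$$

*Proof.* For $\sigma>0$ define

$$\Phi_\sigma(X)=\begin{cases}\sigma^{2-L}\|X\|_L^L/L,&\|X\|_L\le\sigma,\\[2pt]\frac12\|X\|_L^2-(\frac12-\frac1L)\sigma^2,&\|X\|_L\ge\sigma.\end{cases}$$

This function is convex and continuously differentiable. In each region, Hölder's inequality bounds its second derivative in a direction $y$ by $L\|y\|_L^2$. Its gradient is therefore $L$-Lipschitz from $\|\cdot\|_L$ to the dual norm $\|\cdot\|_L'$.

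Fix $K=(a,c]$ and omit the superscript. Since $\|X_s\|_L\le\sigma_s$, we have $w_s=\nabla\Phi_{\sigma_s}(X_s)$ and $\|w_s\|_L'\le\sigma_s$. With $\Delta_s=X_s-X_{s-1}$,

$$\langle w_{s-1},\Delta_s\rangle+\tfrac L2\|\Delta_s\|_L^2\ge\Phi_{\sigma_{s-1}}(X_s)-\Phi_{\sigma_{s-1}}(X_{s-1}).$$

Suppose the scale changes at $s$, and let $x=\|X_s\|_L$. Then $\Phi_{\sigma_{s-1}}(X_s)\ge x^2/L$, whereas $\Phi_{\sigma_s}(X_s)\le x^2/(2L)$. The difference is at least $\sigma_s^2/(8L)$. Summation gives

$$\sum_{s\in K}\langle w_{s-1},\Delta_s\rangle\ge\frac{\sigma_K^2-\rho^2}{8L}-\frac L2\sum_{s\in K}\|\Delta_s\|_L^2.\tag{4.2.2}$$

We now compare $\Delta_s$ with $g_s$. Let $I\subsetneq K$ be the left half of $I^+$, let $i$ be its last point, and put $j=i+|I|$. Then $I$ is a maximal block of $(a,s]$ exactly when $i\le s<j$. Right halves that are proper subsets of $K$ are never maximal, and $K$ itself is maximal only at $s=c$.

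Thus $\Delta_s-g_s$ is a sum of at most $L$ terms $\pm\zeta_I$, and each $\zeta_I$ occurs for at most two values of $s\in K$. Every time, and every block, lies in at most $L$ blocks $K$. Hence

$$\sum_K\sum_{s\in K}\|\Delta_s^K\|_L^2\le2L\mathcal E+4L^2Y.\tag{4.2.3}$$

The same description gives

$$\sum_{s\in K}\langle w_{s-1},\Delta_s-g_s\rangle=\langle w_{c-1},\zeta_K\rangle+\sum_I\langle w_{i-1}-w_{j-1},\zeta_I\rangle,\tag{4.2.4}$$

where the last sum runs over the left halves just described.

We bound its coefficients in two cases. Suppose first that $\sigma_{i-1}=\sigma_{j-1}$. Since

$$X_{i-1}-X_{j-1}=X^{I^+}_{i-1}-X^{I^+}_{j-1},$$

the Lipschitz bound gives $\|w_{i-1}-w_{j-1}\|_L'\le2L\sigma_{I^+}$. Over all pairs $(K,I)$, the squares of these bounds sum to at most $4L^3M$.

Otherwise $\sigma_{j-1}\ge2\sigma_{i-1}$, and

$$\|w_{i-1}-w_{j-1}\|_L'\le\sigma_{i-1}+\sigma_{j-1}\le3(\sigma_{j-1}-\sigma_{i-1}).$$

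For fixed $K$ and fixed $|I|$, the intervals $[i-1,j-1]$ are disjoint. So the squares of these bounds sum to at most $9\sigma_K^2$. Including the terms $w_{c-1}$, their total over all pairs is at most $9LM$.

The squares of the errors $\zeta$ in (4.2.4), summed over $K$, total at most $LY$. By the Cauchy–Schwarz inequality, the sum of (4.2.4) over $K$ is at most

$$\sqrt{(4L^3+9L)M\cdot LY}\le3L^2\sqrt{MY}\le\frac M{16L}+36L^5Y.$$

Together with (4.2.2) and (4.2.3), this yields

$$-4L^2\sum_s\langle z_s,g_s\rangle\ge\frac M{16L}-L^2\mathcal E-(36L^5+2L^3)Y-1.$$

The block $(0,N]$ gives $\|S\|_\infty\le\sqrt M+\sqrt Y$, so $M+\|S\|_\infty^2\le3M+2Y$. Therefore

$$-4L^2\sum_s\langle z_s,g_s\rangle\ge\frac{M+\|S\|_\infty^2}{48L}-L^2\mathcal E-37L^5Y-1.$$

Apply Lemma 4.1 and divide by $4L^2$. ∎

**4.3. THEOREM.** *Let $\|b\|_2\le\sqrt m$. Suppose that splitting a scalar $z$ costs a power of $\log(m(1+|z|)/\delta)$. The output always satisfies $r\in b+V$ and $u\in V^\perp$. With probability at least $1/2$, the algorithm uses $\tilde O(m/\delta)$ operations and*

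$$F(t)+F^*(v)+2\sqrt m\,\|g\|_\infty\le\langle b,u\rangle+\delta.\tag{4.3.1}$$

*Proof.* Put $r_s=t_s-g_s$ and $u_s=v_s-g_s$. Then

$$r_s=Eb+P(t_s-v_s)\in b+V,\qquad u_s=E(v_s-t_s+b)\in V^\perp.$$

Their means are $r$ and $u$, which proves feasibility.

Assume that all the estimates succeed. Expanding $\langle r_s,u_s\rangle=\langle b,u_s\rangle$ gives

$$\begin{aligned}\langle t_s,v_s\rangle&=\langle b,u_s\rangle+\langle g_s,t_s+v_s\rangle-\|g_s\|_2^2\\&\le\langle b,u_s\rangle+\langle g_s,z_s\rangle-\tfrac12\|g_s\|_2^2+\tfrac12m\rho^2.\end{aligned}$$

Sum over $s$, apply (4.2.1), and note that $S=Ng$. We obtain

$$0\le\sum_s\big(F(t_s)+F^*(v_s)\big)\le N\langle b,u\rangle-\frac{M+N^2\|g\|_\infty^2}{192L^3}+1.\tag{4.3.2}$$

Now divide by $N$, use the convexity of $F$ and $F^*$, and insert

$$2\sqrt m\,\|g\|_\infty\le\frac{N\|g\|_\infty^2}{192L^3}+\frac{192L^3m}N.$$

This proves (4.3.1).

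To count operations, we first bound $M$. We have $\|z_s\|_2\le\sqrt M$. Corresponding entries of $t_s$ and $v_s$ have the same sign, so $t_s$, $v_s$ and $v_s-t_s$ have Euclidean norm at most $\sqrt M+1$. Hence $\|u\|_2\le\sqrt M+1+\sqrt m$, and (4.3.2) implies $M\le N^{O(1)}$. The vectors being split or estimated are thus polynomially bounded. Moreover, each scale changes only $O(L)$ times.

The list $\tilde S_I$ has at most $L\kappa|I|$ entries. It is added to a given $X^K$ at most once and subtracted at most once. These updates, including the maintenance of $\|X^K\|_L^L$, cost $\tilde O(|K|)$. A change of scale, or the removal of $w^K$ when $K$ ends, also costs $\tilde O(|K|)$. Since $\sum|K|=LN$, there are $\tilde O(N)$ changes of entries in $z_s,t_s,v_s$ altogether.

The difference $t_I-t_{I^-}$ is a linear combination of the recorded changes $t_j-t_{j-1}$ with $j\in I^-\cup I^+$. The same holds for $v$. Each $j$ is used by at most four blocks of each length. Hence the inputs in Step 3 have total size $\tilde O(N)$, and their parameters $k$ sum to $\kappa LN$. Step 6 also costs $\tilde O(N)$. Finally, $N=\tilde O(m/\delta)$. ∎

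In the next two theorems we abandon and repeat any run that exceeds this operation count or fails the inequality we need. That inequality can be checked directly. The expected number of runs is at most two.

**4.4. THEOREM.** *Theorem* 1.1(i) *holds for every fast subspace.*

*Proof.* Let $1/p+1/q=1$. The normalized norm is $c\|\cdot\|_p$, where $c=m^{1/2-1/p}$. Take

$$\phi(\theta)=(c\theta)^p/p,\qquad\phi^*(\gamma)=(\gamma/c)^q/q.$$

For an infinite exponent, the corresponding function is understood to be $0$ when its base is at most 1, and $\infty$ otherwise. Young's inequality gives

$$F(t)\ge\|t\|-1/q,\qquad F^*(v)\ge\|v\|'-1/p.$$

Since $r=t-g$ and $u=v-g$, (4.3.1) yields

$$\|r\|+\|u\|'\le1+\delta+\langle b,u\rangle.$$

This implies (2.2.1), so Lemma 2.2 applies.

It remains to split scalars. For $p=1,\infty$ this is truncation. If $\max(p,q)>m/\varepsilon$, we may use the nearer of these two norms, at the price of a factor $1+O(\varepsilon)$ in (1.1.1). Otherwise, for $p\ge2$, solve $\tau/c+c\tau^{p-1}=|z|$ by bisection, and take $(\theta,\gamma)=(\tau/c,c\tau^{p-1})$. Below the root, the derivative is at most $1/c+p(c+|z|)$, so logarithmically many bisections suffice. The case $p<2$ is symmetric. ∎

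**4.5. THEOREM.** *Theorem* 1.1(ii) *holds for every fast subspace.*

*Proof.* Let $\theta\in D$ and $\gamma\in D'$. Join the points

$$(0,0),\ (\theta_m,\gamma_m),\ \dots,\ (\theta_1,\gamma_1)$$

by segments, and continue with a ray of slope 1. This monotone curve is the graph, in the first quadrant, of the subdifferential of an admissible $\phi$. Scalars are split by binary search among its vertices.

Since $\phi(\theta_i)+\phi^*(\gamma_i)=\theta_i\gamma_i$, Young's inequality gives

$$F(t)+F^*(v)\ge\langle\gamma,t^\downarrow\rangle+\langle\theta,v^\downarrow\rangle-\langle\theta,\gamma\rangle.$$

Here $\langle\theta,\gamma\rangle\le1$, and both $\sum\theta_i$ and $\sum\gamma_i$ are at most $\sqrt m$. Rearrangement does not increase uniform distances. Thus (4.3.1) gives

$$\langle\gamma,r^\downarrow\rangle+\langle\theta,u^\downarrow\rangle\le1+\delta+\langle b,u\rangle.\tag{4.5.1}$$

Perform $T=\lceil36H^4/\delta^2\rceil$ rounds. In round $j$, let the two rules of Lemma 2.3 propose $\gamma_j\in D'$ and $\theta_j\in D$. Obtain $r_j,u_j$ satisfying (4.5.1) for

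$$\theta=(1-\delta)\theta_j+\delta\theta^0/H,\qquad\gamma=(1-\delta)\gamma_j+\delta\gamma^0/H.$$

Put $\omega_j=1/(1+\|r_j\|+\|u_j\|')$. Reveal $\omega_jr_j^\downarrow\in D$ to the first rule and $\omega_ju_j^\downarrow\in D'$ to the second.

Insert (2.2.2) into (4.5.1), add $\delta/H$ to both sides, and multiply by $\omega_j$. The result is

$$(1-\delta)\,\omega_j\big(\langle\gamma_j,r_j^\downarrow\rangle+\langle\theta_j,u_j^\downarrow\rangle\big)+\frac\delta H\le\omega_j\big(1+2\delta+\langle b,u_j\rangle\big).$$

Sum over $j$ and apply Lemma 2.3 twice. The loss $6H\sqrt T$ is at most $\delta T/H$, so

$$(1-\delta)\Big(\Big\|\sum\omega_jr_j^\downarrow\Big\|+\Big\|\sum\omega_ju_j^\downarrow\Big\|'\Big)\le\sum\omega_j\big(1+2\delta+\langle b,u_j\rangle\big).$$

By duality and the rearrangement inequality, removing the arrows does not increase either norm. The weighted means of the $r_j$ and the $u_j$ therefore satisfy (2.2.1).

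The expected cost is $\tilde O(mT/\delta+mT^2)$ operations and $O(T^2)$ duals. Lemma 2.2 completes the proof. ∎

## 5. Trigonometric and Algebraic Polynomials

The two lemmas of this section complete the proof of Theorem 1.1.

**5.1. LEMMA.** *Subspaces of class* (T) *are fast.*

*Proof.* The fast Fourier transform applies $P$. Write $G=\prod\mathbb Z_{n_i}$ and put

$$e(a)=e^{2\pi\mathrm ia},\qquad\xi\cdot x=\sum\xi_ix_i/n_i\bmod1,\qquad\hat f(\xi)=\sum_xf(x)e(-\xi\cdot x).$$

The value $\hat f(\xi)$ is obtained from $\hat y_1(\xi)$, $\hat y_2(\xi)$ and the given multiplier. We estimate each of the $d$ components of $f$ separately, and denote the component again by $f$.

Let $O$ consist of $0$ and the frequencies having one nonzero coordinate, equal to some $2^a<n_i$. Then $|O|=O(\log m)$. Put $B=32000|O|k$.

Choose independent uniform frequencies $\xi^1,\dots,\xi^\mu$, and let

$$\vartheta(x)=(\xi^1\cdot x,\dots,\xi^\mu\cdot x)\in(\mathbb R/\mathbb Z)^\mu.$$

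We shall choose $\mu$, a grid of $O(B)$ points in this torus, and a kernel $\Psi(a)=\sum_j\psi_je(j\cdot a)$ with $O(B)$ terms. The coefficients will be nonnegative with sum 1. If $c(x)$ is the grid point nearest to $\vartheta(x)$, we require

$$|\Psi(c(x)-\vartheta(x))|\ge\tfrac12,\qquad\mathbb E\big[|\Psi(c(x)-\vartheta(z))|^2\,1_\Omega\big]\le1/B\quad(z\ne x),\tag{5.1.1}$$

where $\Omega$ is an event of probability at least $0.95$.

For a power of $\mathbb Z_2$, take $\mu=\lceil\log_2B\rceil$, the grid $\{0,\frac12\}^\mu$, and $\Psi(a)=\prod(1+e(a_i))/2$. Then (5.1.1) holds with $\Omega$ the whole probability space.

For a product of $h$ cyclic groups, take $\mu=h+5$ and the least integer $Q$ with $2(3/Q)^\mu\le1/B$. Use the grid of spacing $1/(8\mu^2Q)$ and the kernel

$$\Psi(a)=\prod_{i=1}^\mu\Big(\frac1Q\sum_{j=0}^{Q-1}e(ja_i)\Big)^\mu.$$

Every frequency $j$ of $\Psi$ satisfies $|2\pi j\cdot(c(x)-\vartheta(x))|\le\pi/8$. This proves the first requirement.

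Let $\Omega$ be the event that $\vartheta$ is injective. If $x$ has order $o$, then $\vartheta(x)$ is uniform on $(o^{-1}\mathbb Z/\mathbb Z)^\mu$. There are at most $o^h$ elements of prime order $o$. So $\Omega$ fails with probability at most $\sum_{o\ge2}o^{-5}<0.04$.

Let $\tau$ be the distance from $\vartheta(x-z)$ to zero in the maximum metric of the torus. Counting lattice points gives $\Pr(0<\tau\le a)\le(3a)^\mu$. The bound for the Dirichlet kernel gives

$$|\Psi(c(x)-\vartheta(z))|\le\min\{1,(Q\tau)^{-\mu}\}.$$

Hence the expectation in (5.1.1) is at most $\int_0^1(3/Q)^\mu a^{-1/2}\,da\le1/B$.

For a grid point $c$ and a frequency $\xi$, define

$$Z_c(\xi)=\sum_j\psi_je(j\cdot c)\,\hat f\Big(\xi+\sum_ij_i\xi^i\Big)=\sum_zf(z)e(-\xi\cdot z)\Psi(c-\vartheta(z)).$$

For fixed $\xi$, all these values can be computed to accuracy $\rho/40$ in $\tilde O(\nu+B)$ operations. Indeed, for $y=y_1,y_2$ we need the sums

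$$\sum_xy(x)e(-\xi\cdot x)\,e(-j\cdot c(x))\,e\big(j\cdot(c(x)-\vartheta(x))\big).$$

On the Boolean cube the last factor is 1. Otherwise replace it by a Taylor polynomial of logarithmic degree, as in [2]. Since $\mu$ is then fixed, there are polylogarithmically many monomials, each requiring one Fourier transform on the grid. One more transform gives the $Z_c(\xi)$.

A *trial* chooses $\vartheta$ and an independent uniform $\xi$, and computes $Z_c(\xi+\eta)$ for all $c$ and all $\eta\in O$. Put $\alpha=\|f\|_2/\sqrt k+\rho$, and fix $x$.

By orthogonality of characters and (5.1.1), the terms with $z\ne x$ in $Z_{c(x)}(\xi+\eta)$ have a sum whose mean square on $\Omega$ is at most $\|f\|_2^2/B$. Chebyshev's inequality shows that, with probability at least $0.9$, all $|O|$ computed values lie within $\alpha/40$ of

$$f(x)\,e(-(\xi+\eta)\cdot x)\,\Psi(c(x)-\vartheta(x)).$$

In that event, division of the value at $\eta=0$ by its known factor gives $f(x)$ to within $\alpha/20$. If also $|f(x)|>\alpha$, the ratios of the computed values determine every $2^ax_i/n_i\bmod1$ to within $1/50$. Successive refinement, for $a=0,1,\dots$, then determines $x$.

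Run $O(\log(m/\beta))$ independent trials, decoding one candidate $x$ from each grid point in each trial. At each candidate, return the medians of the real and imaginary parts of its estimates over all trials. Return zero elsewhere.

By Hoeffding's inequality and a union bound over $G$, with probability at least $1-\beta$ every $x$ is treated successfully by a majority of the trials, in every component. Then every entry exceeding $\alpha$ is a candidate, and all the medians are accurate. This proves (2.1.1). For a real space, take real parts. ∎

**5.2. LEMMA.** *Subspaces of class* (A) *are fast.*

*Proof.* We use three standard operations, each of cost $\tilde O(m)$ at size $O(m)$: multipoint polynomial evaluation, its transpose, and the solution of a nonsingular Hankel system [18]. They apply $P$ through the normal equations. They also give the orthonormal polynomials $\pi_{n-1},\pi_n$ for the nodes, and their values and derivatives there. Note that $n<m$, since $b\notin V$.

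Rescale so that the nodes $x_i$ lie in $[0,1)$ and are more than $2^{1-\Lambda}$ apart, where $\Lambda=O(\log2R)$ is an integer. The Christoffel–Darboux formula gives the diagonal of $P$, and

$$P_{ij}=\frac{\alpha_i\beta_j-\beta_i\alpha_j}{x_i-x_j}\qquad(i\ne j).$$

Here $\beta_i=\pi_{n-1}(x_i)$ and $\alpha_i=a_n\pi_n(x_i)$, with $a_n=\sum_jx_j\pi_n(x_j)\pi_{n-1}(x_j)$. In particular $|\alpha_i|,|\beta_i|\le1$.

Write $f=y_1+Py$, where $y=y_2-y_1$. Call a node *active* if it belongs to the support of $y_1$ or $y_2$. Starting with $[0,1)$, bisect every dyadic interval $J$ of depth less than $\Lambda$ whose concentric triple $3J$ contains an active node. This produces a tree of $O(1+\nu\Lambda)$ intervals.

Suppose $J$ has parent $J^+$ and an active node $x_j$ lies in $3J^+\setminus3J$. On $J$, replace $1/(x-x_j)$ by its Taylor polynomial of degree $a$ about the midpoint. The error is at most $2^\Lambda3^{-a}$. Each active node is used for $O(1)$ intervals at each depth.

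Multiply these polynomials by $\beta_jy_j$, respectively $\alpha_jy_j$, and accumulate them down the tree. Each leaf receives two polynomials $Q_1,Q_2$. For a node $x_i$ in that leaf, every active node other than $x_i$ has been counted exactly once. Define

$$\bar f_i=\alpha_iQ_1(x_i)-\beta_iQ_2(x_i)+(y_1)_i+P_{ii}y_i.$$

With $a=O(\Lambda+\log(m(2+\|y\|_2)/\rho))$ we have $\|\bar f-f\|_2\le\rho/3$. The last two terms occur only at active nodes, each of which is alone in its leaf.

In preparation, tabulate the sums of $\alpha_i^2x_i^j$, $\alpha_i\beta_ix_i^j$ and $\beta_i^2x_i^j$, for $j\le2a$, over every dyadic interval of depth at most $\Lambda$ containing a node. If a larger $a$ is later required, at least double it and rebuild the table. The total cost is $\tilde O(m)$.

The sum of $\bar f_i^2$ over any dyadic subinterval of a leaf now costs $\tilde O(1)$. Compute $\|\bar f\|_2^2$ from the leaves. Then descend into those intervals on which the sum exceeds $\|\bar f\|_2^2/k$. There are fewer than $k$ of them at each depth. Return $\bar f_i$ at the nodes reached, and zero elsewhere. The uniform error is at most $\|\bar f\|_2/\sqrt k+\rho/3$, which proves (2.1.1). ∎

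## 6. Examples and Limitations

Theorem 1.1(i) solves each of the following problems to relative error $\varepsilon$ in $\tilde O(m/\varepsilon)$ expected operations.

1. *Discrete Chebyshev and $l_1$ approximation* by algebraic polynomials of any degree, or by trigonometric polynomials with any spectrum on the grids in (T).
2. *Basis pursuit* on those grids, that is, minimizing $\|x\|_1$ subject to any prescribed set of Fourier coefficients. Here $V$ consists of the functions whose transforms vanish on that set.
3. *Minimization of the anisotropic total variation* of a periodic image with any prescribed set of Fourier coefficients. Here $d=2$, and $V$ consists of the discrete gradients of the functions in the preceding example.
4. *Uniform approximation of a Boolean function* by real polynomials of a given degree, starting from its table of $m$ values.

The dependence on $\varepsilon$ is polynomial. Making it logarithmic throughout class (T) would solve dense linear systems in nearly quadratic time.

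**6.1. PROPOSITION.** *Suppose* (1.1.1) *could be attained in $m\operatorname{polylog}(m/\varepsilon)$ operations for the uniform norm and class* (T) *with $d=4$, $h=2$. Let $B$ be an $n\times n$ matrix with entries in $[-1,1]$, and suppose $Bx=c$ has a solution with $\|x\|_1\le\frac12$. Then a vector $x$ with $\|Bx-c\|_\infty\le\varepsilon$ could be found in $n^2\operatorname{polylog}(n/\varepsilon)$ operations.*

*Proof.* Regard $B$ as a function on $G=\mathbb Z_n^2$, and $c$ as a function supported on $W=\mathbb Z_n\times\{0\}$. Let $U$ be the complement of $\{0\}\times\mathbb Z_n$. With $*$ denoting convolution, take

$$V=\{(f,f,B*f,B*f):f\in\mathbb R^G\},\qquad b=(1_U,-1_U,c+1_W,c-1_W).$$

The multipliers are computed from $\hat B$. An exact solution, placed at the points $f(0,-j)=x_j$ and extended by zero, has uniform error 1.

Conversely, error at most $1+\varepsilon$ forces $|f|\le\varepsilon$ on $U$ and $|B*f-c|\le\varepsilon$ on $W$. The vector $x_j=f(0,-j)$ then satisfies $\|Bx-c\|_\infty\le(n^2+1)\varepsilon$. Replace $\varepsilon$ by $\varepsilon/(n^2+1)$. ∎

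The powers of the logarithm in our bounds are large, and the algorithm has not been tested numerically. We make no claim about rounding errors, which matter particularly for the Hankel systems in Lemma 5.2. The results do not cover arbitrary matrices, weighted norms, or trigonometric approximation at scattered nodes. For any further family of subspaces, Theorems 4.4 and 4.5 reduce the question to verifying Definition 2.1.
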